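\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\rest}[2]{#1|_{#2}}
\newcommand{\depth}{\operatorname{depth}}

\title{Bayesian Supertrees Recover the Full Posterior\\ from Taxon Subsets of Polylogarithmic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can the posterior distribution on phylogenetic tree topologies for a large set of taxa be assembled from Bayesian analyses that each see only a few of the sequences?
Divide-and-conquer methods have long had guarantees for estimating one tree, but not for recovering a posterior.
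We prove such a guarantee for data drawn from the Jukes-Cantor model with a uniform prior on topologies and independent branch lengths.
Given $n$ sequences of length $L$, we select in polynomial time a partially resolved tree and taxon subsets of size polylogarithmic in $nL$.
The normalized product of the subset posteriors, taken over the resolutions of that tree, converges to the full posterior in total variation.
Polylogarithmically many sites suffice for bounded branch length priors, and $n^{0.54}$ sites suffice for the customary exponential prior with mean $0.1$.
Branches may be arbitrarily short, and the result covers regimes in which no single topology has appreciable posterior probability.
\end{abstract}

\section*{Introduction}

A Bayesian phylogenetic analysis turns an alignment of sequences into a probability distribution on the trees that might relate them.
This distribution says which relationships are settled and how the remaining doubt is shared among the alternatives.
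It also becomes very costly to compute as the number of taxa grows.
A natural remedy is to analyze small sets of taxa separately and then combine the answers.
We ask whether this can return the same distribution as the full analysis.

For the estimation of a single tree, the corresponding question is well understood.
The short quartet method \citep{ESSW} and the disk-covering method \citep{HNW} recover a large tree from small sets of closely related taxa, and for uniformly random trees they need only polylogarithmically many sites.
These guarantees assume that no branch is too short.
\citet{GMS} and \citet{DMR} removed that assumption by contracting the branches that cannot be resolved.
Their methods return the part of the tree that is nearly certain, and assign no probabilities to the rest.

Much less is known for distributions.
\citet{RHB} introduced Bayesian supertrees, and large empirical studies graft separately computed posteriors onto a backbone tree \citep{UEJ}.
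The closest work to ours is that of \citet{KZM}.
They fit a distribution on the full taxon set whose restrictions match given \emph{reference distributions} on subsets, and they propose this as the basis of divide-and-conquer Bayesian phylogenetics.
Their method performs well in experiments with two references, each omitting one taxon.

Two obstacles stand between that proposal and a guarantee.
First, a posterior computed from some of the sequences is not the restriction of the full posterior, because the omitted sequences carry information.
Second, even exact restrictions do not determine how distant parts of the tree depend on each other.
Both obstacles concern how far influence travels in the posterior.
It is not enough that a single site forgets its state along a long path.
The unknown branch lengths are shared by all sites, and uncertainty about one length affects its neighbors, so influence can be relayed from branch to branch.
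Long sequences do not make this effect negligible, since the support for a very short branch remains sensitive to fluctuations of the size of the sampling error \citep{SM}.

In this paper we overcome both obstacles for a standard Bayesian model.
From an alignment of $n$ taxa and $L$ sites we construct a partially resolved tree $B$ and taxon sets $X_i$ of size $(\log nL)^{O(1)}$.
Let $p_i$ be the posterior computed from the sequences in $X_i$ alone.
Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:q}
q(\tau)\ \propto\ 1_{\{\tau\text{ refines }B\}}\prod_i p_i(\rest{\tau}{X_i})
\end{equation}
is close to the full posterior in total variation, so it gives nearly the right probability to every set of topologies at once.
Up to a polylogarithmic factor, the required sequence length is the one that the algorithm of \citet{DMR} needs to guarantee a single partially resolved tree.
To our knowledge, this is the first proof that a supertree method recovers the posterior of a large phylogeny from posteriors on small subsets.

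The main idea is to find places where the posterior forgets.
We show that three consecutive taxa with similar sequences nearly separate the two sides of the tree, even after branch lengths are integrated out.
A long path passes many such triples.
Two posterior draws, one from the full analysis and one from a subset analysis, can then be cut at a common triple and their inner parts exchanged.

\section*{Methods}

\subsection*{Overview}

Let $X$ be a set of $n$ taxa.
A \emph{tree} on $X$ is unrooted, has leaf set $X$, and has no vertex of degree two.
A \emph{topology} is a tree whose internal vertices all have degree three.
We write $\rest{\tau}{X'}$ for the tree that $\tau$ induces on $X'\subseteq X$.

The topology $\tau$ is uniformly distributed, and its branch lengths $b_e$ are independent with density $\pi$.
We assume throughout that $\pi$ is bounded, is bounded away from zero on some interval $(0,b_0)$, and satisfies $\int e^{sb}\pi(b)\,db<\infty$ for some $s>0$.
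Exponential priors and uniform priors on $[0,g]$ qualify.
Given the tree and its lengths, $L$ sites evolve independently under the stationary Jukes-Cantor model, with transition probabilities
\[
P_b(z,z')=\tfrac14(1-e^{-b})+e^{-b}1_{\{z=z'\}}.
\]
In these units $b$ is $4/3$ times the expected number of substitutions per site.
Let $Z_u$ be the sequence at vertex $u$, let $D$ consist of the leaf sequences, and let $p(\tau)=\PP(\tau\mid D)$ be the \emph{full posterior}.
Our objective is to bound $\EE\,\TV(p,q)$, where $\TV$ is total variation distance and the expectation is over data drawn from the model.

We will use two standard properties of this model.
First, once lengths are integrated out, the joint probability of the topology and all sequences is proportional to
\begin{equation}\label{eq:gibbs}
\prod_{uw\in\tau}K(Z_u,Z_w),\qquad K(z,z')=\int\prod_{i=1}^L P_b(z_i,z'_i)\,\pi(b)\,db .
\end{equation}
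Second, if the nucleotides are identified with the group $\mathbb{Z}_2^2$, then given the topology the \emph{increments} $Z_u-Z_w$ on different edges are independent.
Both properties persist when some edges have a different length density.

Put $\ell=\lceil\ln(nL)\rceil$.
The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\pi$.
We always assume that $n$ is sufficiently large and that $L\ge\ell^A$.
The constant $A$ also depends only on $\pi$, and is chosen after all the other exponents.

\subsection*{Review of backbone trees}

We say that $\tau$ \emph{refines} a tree $B$, written $\tau\succeq B$, if $B$ arises from $\tau$ by contracting internal edges.
The \emph{deficit} of an internal vertex is its degree minus three, and the vertex is \emph{unresolved} if its deficit is positive.
A topology refining $B$ is specified by a \emph{resolution} $\tau_v$ at each unresolved vertex $v$, that is, by a topology on the edges incident to $v$.

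The \emph{depth} of a tree with branch lengths is the least number such that every edge lies on a leaf-to-leaf path of at most that total length.
This is the chord depth of \citet{DMR}.
For taxa $i,j$, let $d_{ij}$ be the total length of the path between them, and put $\theta_{ij}=e^{-d_{ij}}$.
If their sequences differ at a fraction $h$ of the sites, then $\hat\theta_{ij}=1-\frac43h$ is an unbiased estimate of $\theta_{ij}$.

\begin{lemma}[Daskalakis, Mossel and Roch]\label{lem:backbone}
Let $\Delta\ge1$, $0<f\le1/3$ and $L\ge Ce^{4\Delta}\ell/f^2$.
A polynomial-time algorithm computes from $D$ a \emph{backbone} $B$ with the following property.
Outside an event of probability at most $\PP(\depth>\Delta)+e^{-2\ell}$, the tree $B$ arises from $\tau$ by contracting only edges of length at most $f$.
\end{lemma}

\begin{proof}
Put $\zeta=f/4$.
We use Theorem~1 and Corollary~1 of \citet{DMR}, with their parameters $m=\Delta+2\zeta$ and $M=2\Delta+8\zeta$.
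These give a polynomial-time algorithm that returns such a contraction of any tree of depth at most $\Delta$.
Its input is any positive symmetric $\hat d$ with $|\hat d_{ij}-d_{ij}|<\zeta$ whenever $\min(d_{ij},\hat d_{ij})<2\Delta+9\zeta$.
By Hoeffding's inequality, with probability at least $1-e^{-2\ell}$ all pairs satisfy $|\hat\theta_{ij}-\theta_{ij}|\le3\sqrt{\ell/L}$.
Then $\hat d_{ij}=\zeta/2-\ln\hat\theta_{ij}$, read as $\infty$ if $\hat\theta_{ij}\le0$, is a valid input.
\end{proof}

\subsection*{Choosing the taxon subsets}

From now on, the \emph{distance} between two vertices is the number of edges between them.
A \emph{region} of a tree is a connected set $U$ of internal vertices.
An \emph{exit} of $U$ is an edge from $U$ to an internal vertex outside $U$.
For each exit we select one taxon beyond it as an \emph{outgroup}.
The taxon set $X(U)$ consists of these outgroups and the leaves adjacent to $U$.

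The \emph{reference posterior} of $U$ is the posterior on topologies of $X(U)$ given only the sequences of $X(U)$.
It uses the uniform prior on topologies and independent branch lengths with density $\pi$, except that the pendant edges of outgroups have an exponential density $\pi_0$.
If $\pi$ is exponential we take $\pi_0=\pi$, so the reference analysis is simply the original analysis run on fewer sequences.
Otherwise we give $\pi_0$ rate one, which lets an outgroup edge stand for a path of several edges.

Let $a$ be the constant of Lemma~\ref{lem:corridor} below, and set
\[
N=\ell^{a+8},\qquad R=\ell^3N,\qquad k=13\ell^2R^2,\qquad f=\ell^{-3}(5\ell k)^{-2}.
\]
Algorithm~\ref{alg:main} surrounds each unresolved vertex with a region whose exits are few and distant.

\begin{algorithm}
\caption{Subset selection}\label{alg:main}
\begin{algorithmic}[1]
\State Input $D$, $\Delta$
\State compute $B$ by Lemma~\ref{lem:backbone}
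\ForAll{unresolved vertices $v$ of $B$}
\State root $B$ at $v$ and list the subtrees whose roots are at distance $R$
\State mark the $\ell^2$ with the most leaves (all of them, if there are fewer)
\State let $U_v$ be the set of internal vertices outside the marked subtrees
\EndFor
\State merge intersecting sets $U_v$ until disjoint regions $U_1,U_2,\dots$ remain
\State for each exit of each $U_i$, take a nearest leaf beyond it as outgroup
\State return $B$ and the sets $X_i=X(U_i)$
\end{algorithmic}
\end{algorithm}

If the backbone computation fails to produce a tree, or some $X_i$ has more than $\ell k$ taxa, we instead return an arbitrary topology and no subsets.

Let $p_i$ be the reference posterior of $U_i$, and let $\tilde p_i$ be $p_i$ conditioned on refining $\rest{B}{X_i}$.
For $\tau\succeq B$, the restriction $\rest{\tau}{X_i}$ records exactly the resolutions in $U_i$.
Every unresolved vertex lies in exactly one $U_i$.
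Thus the distribution $q$ of Equation~\ref{eq:q} is sampled by drawing independently from each $\tilde p_i$ and inserting the resolutions into $B$.

\subsection*{Corridors}

Here we construct the places at which the posterior forgets.
Put $r=\ell^2$.
A \emph{corridor} $\Gamma$ consists of a path $u_{-r},\dots,u_r$ of vertices of degree three, its \emph{spine}, together with the subtrees hanging from the $u_i$ with $|i|<r$.
We require these subtrees to be binary, with fewer than $16r^2$ leaves each.
We also require those at $u_{-1},u_0,u_1$ to be single leaves $x_-,x_0,x_+$.
These three taxa and the five edges connecting them are called \emph{central}.
A corridor has fewer than $32\ell^6$ taxa.

Write $D_\Gamma$ for the sequences of these taxa and $Z^\pm$ for the sequences at $u_{\pm r}$.
Given $\varepsilon>0$, call the corridor \emph{tight} if $x_-$ and $x_+$ each differ from $x_0$ at no more than $\varepsilon L$ sites.
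The probability $\rho$ of being tight is the same for all corridors.

The next lemma says that, given the data of a tight corridor, most of the joint law of its two ends is typically a product.
We record this with an auxiliary coin, as in the splitting construction of \citet{Nummelin}.

\begin{lemma}\label{lem:corridor}
There are a positive integer $a$, depending only on $\pi$, and a choice of $\varepsilon$ such that $\rho\ge\ell^{-a}$ and the following holds for every corridor.
There are nonnegative functions $\alpha^-,\alpha^+$, depending on $D_\Gamma$, such that
\begin{equation}\label{eq:coin}
\frac{\alpha^-(Z^-)\,\alpha^+(Z^+)}{\PP(Z^-,Z^+\mid D_\Gamma)}
\end{equation}
is at most one and depends only on the increments in $\Gamma$.
A coin that shows heads with this probability satisfies $\PP(\text{tight and tails})\le\rho/10$.
\end{lemma}

\begin{proof}
Take $\varepsilon=\ell^{-a'}$, where $a'\ge1$ is fixed in Step~3.
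No constant before that point depends on $a'$.
Write $Y=Z_{u_0}$, write $b$ for the lengths in $\Gamma$, and abbreviate $D_\Gamma$ to $D$ in this proof.
The plan is to show that, given $D$, the law of $Y$ hardly depends on $b$ or on the ends.

\emph{Step 1: typical lengths.}
Suppose all central edges have length at most $\varepsilon/6$.
Then each of the two mismatch counts has mean at most $3\varepsilon L/8$, and by Markov's inequality the corridor is tight with probability at least $1/4$.
Hence $\rho\ge c\varepsilon^5$.
Call $b$ \emph{typical} if
\begin{enumerate}[(i)]
\item every central edge has length in $[\varepsilon/\ell,3\varepsilon]$;
\item every other edge has length at least $\ell^{-7}$;
\item on every path in $\Gamma$ with at most $20\ln\ell$ edges, the noncentral edges have total length at most $C_1\ln\ell$.
\end{enumerate}
There are $O(\ell^6)$ edges and $O(\ell^{12})$ paths.
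Since $\pi$ is bounded and has an exponential moment, (ii) and (iii) fail with probability $O(1/\ell)$ for a suitable $C_1$.
They are independent of tightness.
If some central edge is longer than $3\varepsilon$, one mismatch count has mean at least $2\varepsilon L$, so tightness has probability at most $e^{-\varepsilon L/4}$.
The remaining way for (i) to fail has probability $O(\varepsilon^5/\ell)$.
Therefore
\begin{equation}\label{eq:typical}
\PP(\text{tight and not typical})=O(\rho/\ell),\qquad \PP(\text{typical})=O(\varepsilon^5)=O(\rho).
\end{equation}

\emph{Step 2: estimating the lengths.}
Fix a typical $b$.
Each $\hat\theta_{ij}$ has variance $O(1/L)$.
If $i,j$ are central and $y$ is any taxon of $\Gamma$, then $\hat\theta_{iy}-\hat\theta_{jy}$ has variance $O(\varepsilon/L)$, because only sites where $i$ and $j$ differ contribute.
By Chebyshev's inequality, with probability $1-O(1/\ell)$ all quantities of the first kind are within $\ell^7/\sqrt L$ of their means, and all of the second kind are within $\ell^7\sqrt{\varepsilon/L}$.
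Call such data \emph{accurate}.

Let $\Gamma^*$ be the topology induced on the taxa of $\Gamma$.
It arises by deleting $u_{\pm r}$ and suppressing $u_{\pm(r-1)}$.
By the three- and four-point formulas, each edge length of $\Gamma^*$ is half a signed sum of at most four values $d_{ij}$.
We use a nearest taxon in each direction from the edge.
The paths involved have at most $2\log_2(32\ell^6)+5\le20\ln\ell$ edges of $\Gamma$, so their $\theta_{ij}$ are at least $c\ell^{-C_1}$.
Substituting $-\ln\hat\theta_{ij}$ for $d_{ij}$ gives estimates $\hat b_e$ with error at most $\ell^C/\sqrt L$ on accurate data.

For central edges we need a better bound.
Let $y$ be a nearest taxon reached from $u_{-1}$ through $u_{-2}$.
Then
\begin{align*}
2b_{u_0x_0}&=d_{x_-x_0}+d_{x_0x_+}-d_{x_-x_+},\\
2b_{u_{-1}x_-}&=d_{x_-x_0}+(d_{x_-y}-d_{x_0y}),\\
2b_{u_{-1}u_0}&=(d_{x_-x_+}-d_{x_0x_+})+(d_{x_0y}-d_{x_-y}),
\end{align*}
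and symmetrically on the other side.
Each right side is a signed sum of terms
\[
d_{jy'}-d_{iy'}=\ln\Bigl(1+\frac{\theta_{iy'}-\theta_{jy'}}{\theta_{jy'}}\Bigr)
\]
with $i,j$ central, where $y'=i$ is allowed.
The numerator is $O(\varepsilon)$ and is estimated to within $\ell^7\sqrt{\varepsilon/L}$.
The denominator is at least $c\ell^{-C_1}$ and is estimated to within $\ell^7/\sqrt L$.
So these formulas estimate the central lengths to within $\ell^C\sqrt{\varepsilon/L}$.
Together with (i) and (ii), this shows that accurate data satisfy
\begin{equation}\label{eq:T}
\sum_{e\in\Gamma^*}\bigl|\ln(\hat b_e/b_e)\bigr|\le T:=\frac{\ell^{C_2}}{\sqrt{\varepsilon L}}\le\frac12
\end{equation}
for a constant $C_2$, provided $A$ is large in terms of $a'$.

\emph{Step 3: the middle sequence hardly depends on the lengths.}
Let $Q_D$ be the law of $Y$ given $D$ computed on $\Gamma^*$ with lengths $\hat b$.
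Define it arbitrarily if some estimate is not a positive number.
It is a function of $D$ alone.

Keep $b$ typical and $D$ accurate.
Both $\PP(Y\mid D,b)$ and $Q_D$ are products over sites; let $\mu$ and $\nu$ be their factors at one site.
The derivative of $\ln P_b(z,z')$ with respect to $\ln b$ is $b/(e^b-1)$ or $-3b/(e^b+3)$, so it has absolute value at most one.
Let $z^*$ be a mode of $\mu$.
By Equation~\ref{eq:T} we can write $\nu\propto\mu e^h$ with $h(z^*)=0$ and $|h|\le2T\le1$.
Using $\ln x\le x-1$ and $e^h\le1+h+h^2$,
\[
D_{\mathrm{KL}}(\mu\parallel\nu)=\ln\EE_\mu e^h-\EE_\mu h\le\EE_\mu h^2\le4T^2\bigl(1-\mu(z^*)\bigr).
\]
This bound holds pointwise, so it does not matter that $\hat b$ was computed from the same sites.

Given $b$, the mean of $1-\mu(z^*)$ is the least possible error probability for guessing the state at $u_0$.
A majority vote of the central taxa errs only if two of their three paths to $u_0$ carry a change, which has probability $O(\varepsilon^2)$.
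Summing over sites,
\[
\EE\bigl[1_{\{\text{accurate}\}}D_{\mathrm{KL}}(\PP(Y\mid D,b)\parallel Q_D)\bigm| b\bigr]=O(LT^2\varepsilon^2)=O(\ell^{2C_2}\varepsilon).
\]
Now fix $a'=2C_2+2$ and an integer $a>5a'$.
By Pinsker's inequality, the expected total variation distance is $O(1/\ell)$ for every typical $b$.
Equation~\ref{eq:typical} then gives
\begin{equation}\label{eq:middle}
\EE\bigl[1_{\{\text{tight}\}}\TV(\PP(Y\mid D,b),Q_D)\bigr]=O(\rho/\ell).
\end{equation}

\emph{Step 4: the middle sequence hardly depends on the ends.}
Given $D$ and $b$, the sites are independent, and at each site the states along $u_0,\dots,u_r$ form a Markov chain.
Its transition across an edge $e$ is proportional to $P_{b_e}(z,z')g(z')$, where $g$ is the likelihood of the data beyond $e$.
The transition probability is therefore at least $\frac14(1-e^{-b_e})\,g(z')/\sum_{z''}g(z'')$, whatever $z$ is.
So the edge contracts total variation by the factor $1-\frac14(1-e^{-b_e})$.
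These factors are independent under the prior, with a common mean below one.
Hence the joint law of $(Y,Z^+)$ given $D,b$ has expected distance at most $Le^{-cr}$ from the product of its marginals.
The same holds for $Z^-$.
Equivalently,
\begin{equation}\label{eq:forget}
\EE\,\TV\bigl(\PP(Y\mid D,b,Z^\pm),\PP(Y\mid D,b)\bigr)\le Le^{-cr}=O(\rho/\ell).
\end{equation}
Put $t^\pm(z)=\TV(\PP(Y\mid D,Z^\pm=z),\PP(Y\mid D))$.
The two laws here are averages over $b$ of the two laws in Equation~\ref{eq:forget}.
Comparing each with $Q_D$, convexity and Equations~\ref{eq:middle} and~\ref{eq:forget} yield
\begin{equation}\label{eq:t}
\EE\bigl[1_{\{\text{tight}\}}\,t^\pm(Z^\pm)\bigr]=O(\rho/\ell).
\end{equation}

\emph{Step 5: the product.}
By Equation~\ref{eq:gibbs}, $Z^-$ and $Z^+$ are independent given $Y$ and $D$.
Fix values $z^\pm$, write $t^\pm=t^\pm(z^\pm)$, and put $w^\pm(y)=\PP(y\mid D,z^\pm)/\PP(y\mid D)$.
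Then
\[
\frac{\PP(z^-,z^+\mid D)}{\PP(z^-\mid D)\,\PP(z^+\mid D)}=\sum_y\PP(y\mid D)\,w^-(y)\,w^+(y).
\]
Since $w^-w^+\ge\min(w^-,1)+\min(w^+,1)-1$, the sum is at least $(1-t^--t^+)_+$, which is at least $(1-2t^-)_+(1-2t^+)_+$.
We may therefore take
\[
\alpha^\pm(z)=\PP(Z^\pm=z\mid D)\,\bigl(1-2t^\pm(z)\bigr)_+ .
\]
Given $D$, tails has probability at most $2\,\EE[t^-(Z^-)+t^+(Z^+)\mid D]$.
By Equation~\ref{eq:t}, $\PP(\text{tight and tails})=O(\rho/\ell)\le\rho/10$.
Finally, the model is invariant under adding one fixed sequence to all sequences.
The ratio in Equation~\ref{eq:coin} is defined from its conditional laws, so it is invariant too, and depends only on increments.
\end{proof}

\subsection*{The shape of the regions}

We next show that Algorithm~\ref{alg:main} produces small regions with many corridors.
A path \emph{carries} a corridor if the spine lies in the interior of the path.

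\begin{lemma}\label{lem:shape}
With probability at least $1-e^{-2\ell}$, the following hold when $\tau$ is rooted at any internal vertex $u$.
\begin{enumerate}[(a)]
\item For all integers $s\ge1$ and $1\le t\le s^2$, fewer than $\ell^2s/\sqrt t$ vertices at distance $s$ from $u$ root a subtree with at least $t$ leaves.
\item Every path with $R$ edges starting at $u$ carries $2N$ vertex-disjoint corridors.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the branching process in which each vertex has zero or two children with equal probability.
It has at least $t$ leaves with probability $\binom{2t-2}{t-1}4^{1-t}\le t^{-1/2}$.
Attach three independent copies to a root.
The result has $n$ leaves with probability at least $cn^{-3/2}$, and all ordered outcomes with $n$ leaves are equally likely.
Conditioned on that event, it therefore has the shape of a uniform topology rooted at a uniform internal vertex.
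It follows that an event of probability $w$ for the unconditioned tree occurs at some internal vertex of $\tau$ with probability at most $Cn^{5/2}w$.

For (a), let $W$ be the number of vertices in question, and put $y=\sqrt t/s\le1$.
The offspring generating function sends $1+x$ to $1+x+x^2/2$, which decreases $1/x$ by at most $1/2$.
Starting from $x\le yt^{-1/2}=1/s$ and iterating $s-1$ times leaves $x\le1$.
Hence $\EE(1+y)^W\le2^3$.
Since $1+y\ge2^y$, we get $\PP(W\ge\ell^2/y)\le8\cdot2^{-\ell^2}$.
Only $s,t\le n$ matter for $\tau$, so a union bound suffices.

For (b), each interior vertex of a path has children with probability $1/2$, and then offers two continuations.
So the expected number of failing paths is three times the failure probability for a single path whose hanging subtrees are independent copies of the process.
Cut its interior into at least $\ell N/3$ blocks of $2r+1$ vertices.
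Independently, each block is the spine of a corridor with probability at least $\frac18(1-\frac1{4r})^{2r}\ge\frac1{16}$.
By a Chernoff bound, fewer than $2N$ succeed with probability at most $e^{-c\ell N}$.
\end{proof}

Call a region $U$ of $B$ \emph{regular} if
\begin{enumerate}[(R1)]
\item it has total deficit less than $\ell$, at most $\ell^3$ exits, and $|X(U)|\le\ell k$;
\item the path from $U$ to each outgroup has at most $3\ell$ edges in every refinement of $B$;
\item the path from any unresolved vertex of $U$ through any exit carries $N$ vertex-disjoint corridors whose internal vertices all lie in $U$.
\end{enumerate}
Regularity depends on $B$ alone, so it is determined by the data.

\begin{lemma}\label{lem:regular}
Let $\Delta\ge1$ and $L\ge e^{4\Delta}\ell^A$.
Outside an event of probability at most $\PP(\depth>\Delta)+3e^{-2\ell}$, we have $\tau\succeq B$ and every $U_i$ is regular.
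\end{lemma}

\begin{proof}
If $\tau$ satisfies Lemma~\ref{lem:shape}(a), a ball of radius $5\ell k$ about an internal vertex has at most $\ell^2(5\ell k)^2$ edges.
Given $\tau$, the probability that $\ell$ of them have length at most $f$ is at most $(C/\ell)^\ell$.
Outside an event of the stated probability, this happens for no such ball, and the conclusions of Lemmas~\ref{lem:backbone} and~\ref{lem:shape} hold.
Assume all this.

Let $v$ be unresolved in $B$, and let $u$ be a vertex of $\tau$ contracted into $v$.
Fewer than $\ell$ edges within distance $5\ell k$ of $u$ are contracted.
Hence the ball of radius $4\ell k$ about $v$ in $B$ has total deficit less than $\ell$.

We first bound $U_v$.
Put $s=2R$, and call a vertex at distance $s$ from $u$ \emph{large} if its subtree has at least $s^2$ leaves.
There are fewer than $\ell^2$ large vertices.
The leaves below each lie in one of the subtrees listed by Algorithm~\ref{alg:main}, because $s-\ell\ge R$.
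By Lemma~\ref{lem:shape}(a), the number of leaves below no large vertex is at most
\[
\sum_{s'<s}\ell^2s'+\sum_{t<s^2}\frac{\ell^2s}{\sqrt t}\le3\ell^2s^2=12\ell^2R^2 .
\]
The algorithm marks the largest subtrees, so no more leaves than this lie outside them.
Thus at most $k$ edges leave $U_v$, and consequently $|U_v|\le k$.

If $U_v$ meets $U_w$, then $v$ and $w$ are within distance $2k$.
If $\ell$ or more of these sets were merged into the region $U$ containing $v$, there would be $\ell$ unresolved vertices within distance $2\ell k$ of $v$, which is impossible.
So fewer than $\ell$ sets are merged, and each has at most $\ell^2$ exits.
Each outgroup is within $1+\log_2n$ edges of $U$ in $B$.
Hence $U$ and the paths to its outgroups lie in the ball of radius $4\ell k$ about $v$.
This proves (R1), and also (R2), since $1+\log_2n+\ell\le3\ell$.

Finally, the outer endpoint of an exit lies outside $U_v$, so it is at distance at least $R$ from $v$.
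The corresponding path in $\tau$ carries $2N$ disjoint corridors.
At most $2\ell^3+2\ell\le N$ of them touch an exit of $U$ or an edge contracted into $U$.
The others lie in $U$ and are unchanged in $B$, which proves (R3).
\end{proof}

\subsection*{Comparing reference and full posteriors}

The regions are selected using the data.
We first treat a region that is fixed in advance, with an error small enough to sum over all possible selections.

A \emph{frame} $F$ consists of a tree $\beta$ on $X$, an unresolved vertex $v$, and a region $U$ with chosen outgroups.
We require that $U$ contain every unresolved vertex of $\beta$, have total deficit less than $\ell$, and have at most $\ell^3$ exits.
Each outgroup must be within $3\ell$ edges of $U$.
The path from $v$ through each exit must carry $N$ vertex-disjoint corridors with internal vertices in $U$.

Consider the full posterior conditioned on refining $\beta$, and the reference posterior of $U$ conditioned on refining $\rest{\beta}{X(U)}$.
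Let $\delta_F(D)$ be the total variation distance between the laws of $\tau_v$ under these two distributions.
Let $G$ be the event that all branch lengths of the generating tree are at most $\ell^2$, so that $\PP(G^c)\le Cne^{-c\ell^2}$.

\begin{lemma}\label{lem:frame}
Every frame satisfies $\EE[1_G\,\delta_F(D)\mid\tau\succeq\beta]\le e^{-\ell^7}$.
\end{lemma}

\begin{proof}
Number the exits $1,\dots,m$.
For $0\le j\le m$, define \emph{model $j$} as follows.
Restrict $\beta$ by deleting all taxa beyond the first $j$ exits except their outgroups.
Choose the topology uniformly among the refinements of this tree.
Give those $j$ outgroup edges density $\pi_0$, and all other edges density $\pi$.
The two distributions defining $\delta_F$ are the posteriors of models $0$ and $m$, and the data come from model $0$.
By the triangle inequality, it suffices to prove the corresponding bound for models $j-1$ and $j$ with $e^{-c\ell^8}$ on the right.

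We first relate the data to each model.
Restricted to the taxa of model $j$, model $0$ differs from it only in the densities of the $j$ outgroup edges.
Each of these densities is a convolution of at most $3\ell$ copies of $\pi$, so it is bounded by $\sup\pi$.
On $G$ these edges have length at most $3\ell^3$, where $\pi_0\ge e^{-C\ell^3}$.
There are at most $\ell^3$ of them.
Thus every nonnegative function $\phi$ of the data of model $j$ satisfies
\begin{equation}\label{eq:dominate}
\EE_0[1_G\,\phi]\le e^{C\ell^6}\,\EE_j[\phi],
\end{equation}
where the subscript indicates the model.

Now fix $j\ge1$ and the $N$ corridors between $v$ and exit $j$.
In both model $j-1$ and model $j$, give each corridor the coin of Lemma~\ref{lem:corridor}.
Tightness and coins depend on disjoint sets of increments, so under either model they are independent across corridors.
Call an outcome \emph{good} if at least $4\rho N/5$ corridors are tight and at most $\rho N/5$ are tight and show tails.
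By Chernoff bounds, an outcome of either model fails to be good with probability at most $2e^{-c\rho N}\le2e^{-c\ell^8}$.

Given $D$ from model $0$, draw $\omega$ and $\omega'$ independently from the posteriors of models $j-1$ and $j$, including sequences and coins.
If the data came from a given model, a draw from its posterior, together with those data, would be distributed as an outcome of that model.
So we may apply Equation~\ref{eq:dominate} to the posterior probability of not being good.
It shows that the probability that $G$ holds and either draw is not good is at most $4e^{C\ell^6-c\ell^8}$.
The two draws have the same tight corridors, since tightness depends only on the data.
If both are good, some corridor therefore shows heads in both.
Call this last event $H$.

It remains to show that, given $D$, the laws of $\tau_v$ in the two draws are within $\PP(H^c\mid D)$.
Sum out the hidden sequences in the $N$ corridors, retaining those at their ends.
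By Equation~\ref{eq:gibbs}, the posterior weight of what remains is a product with one factor for each corridor and one for each edge outside the corridors.
Up to a constant depending on $D$, the factor of a corridor $\Gamma$ is
\[
\begin{cases}
\alpha^-(Z^-)\,\alpha^+(Z^+)&\text{on heads},\\
\PP(Z^-,Z^+\mid D_\Gamma)-\alpha^-(Z^-)\,\alpha^+(Z^+)&\text{on tails}.
\end{cases}
\]
If $\Gamma$ shows heads, the weight is therefore a function of the variables on the side of $\Gamma$ containing $v$, times a function of those on the other side.
The first function is the same in both models, which differ only at and beyond exit $j$.

On $H$, take the corridor nearest to $v$ that shows heads in both draws.
Exchange between $\omega$ and $\omega'$ all resolutions, sequences and coins on the side containing $v$.
This preserves the product of the two weights.
It also preserves the set of corridors showing heads in both draws, so it is an involution of $H$.
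It exchanges the two values of $\tau_v$.
Hence their laws agree on $H$, as required.
\end{proof}

\section*{Results}

\subsection*{Recovery of the full posterior}

We can now combine the regions.

\begin{theorem}\label{thm:main}
There are constants $A$ and $n_0$, depending only on $\pi$, with the following property.
Let $n\ge n_0$, $\Delta\ge1$ and $L\ge e^{4\Delta}\ell^A$, where $\ell=\lceil\ln(nL)\rceil$.
Algorithm~\ref{alg:main} runs in polynomial time and returns at most $n$ taxon sets, each of size at most $\ell^A$.
The distribution $q$ formed from their posteriors by Equation~\ref{eq:q} satisfies
\[
\EE\,\TV(p,q)\le\PP(\depth>\Delta)+\frac1{nL}.
\]
\end{theorem}

\begin{proof}
The claims about time and size hold by construction.
Fix data for which all regions are regular, and let $\tilde p$ be $p$ conditioned on refining $B$.
By convexity,
\begin{equation}\label{eq:split}
\TV(p,q)\le p(\tau\not\succeq B)+p(\tau\succeq B)\,\TV(\tilde p,q).
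\end{equation}
Order the unresolved vertices, and write $\tau_{<v}$ for the resolutions preceding $v$.
Coupling one resolution at a time gives
\[
\TV(\tilde p,q)\le\sum_v\EE_{\tilde p}\,\TV\bigl(\tilde p(\tau_v\mid\tau_{<v}),\,q(\tau_v\mid\tau_{<v})\bigr).
\]
Let $v\in U_i$.
By convexity, its term cannot decrease if both laws are also conditioned on all resolutions outside $U_i$.
Indeed, the second law is unchanged, because the regions are independent under $q$.

Insert all these conditioned resolutions into $B$, and call the result $\beta$.
By regularity, $\beta$, $v$, the region corresponding to $U_i$, and its outgroups form a frame $F(\tau,v)$.
The two conditional laws are exactly those compared by this frame.
Hence
\[
\TV(\tilde p,q)\le\EE_{\tilde p}\sum_v\delta_{F(\tau,v)}(D).
\]

Substitute this into Equation~\ref{eq:split} and average over $D$.
Given $D$, the generating topology has law $p$.
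The frames $F(\tau,v)$ are distinct, there are at most $n$ of them, and $\tau$ refines the tree of each.
Writing $\beta_F$ for the tree of a frame $F$, Lemma~\ref{lem:regular} gives
\[
\EE\,\TV(p,q)\le\PP(\depth>\Delta)+3e^{-2\ell}+n\,\PP(G^c)+\sum_F\EE\bigl[1_{\{\tau\succeq\beta_F\}}1_G\,\delta_F(D)\bigr],
\]
where the sum runs over all frames.

By Lemma~\ref{lem:frame}, this sum is at most $e^{-\ell^7}\sum_F\PP(\tau\succeq\beta_F)$.
A frame refined by a given $\tau$ is specified by fewer than $\ell$ contracted edges, the vertex $v$, and at most $\ell^3$ exits with their outgroups.
There are at most $e^{C\ell^4}$ such choices, so $\sum_F\PP(\tau\succeq\beta_F)\le e^{C\ell^4}$.
The last three terms of the bound therefore total at most $e^{-\ell}\le1/(nL)$.
\end{proof}

The restriction of $q$ to $X_i$ is exactly $\tilde p_i$.
Two consequences follow.
The same bound holds for $\EE\max_i\TV(\rest{p}{X_i},\tilde p_i)$, so these references may be treated as restrictions of the full posterior.
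Also, $q$ attains the value zero for the loss $\sum_iD_{\mathrm{KL}}(\tilde p_i\parallel\rest{q}{X_i})$ of \citet{KZM}.

\subsection*{Standard priors}

\begin{corollary}\label{cor:priors}
The following hold for large $n$ and a suitable choice of $\Delta$.
\begin{enumerate}[(a)]
\item If $\pi$ has bounded support, there is a constant $A'$ such that $\EE\,\TV(p,q)\le2/n$ whenever $L\ge(\ln n)^{A'}$.
\item Let $\pi$ be exponential with a mean of $\mu$ substitutions per site, and let $\gamma>16\mu/3$.
There is $\kappa>0$ such that $\EE\,\TV(p,q)\le n^{-\kappa}$ whenever $L\ge n^\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The branching process of Lemma~\ref{lem:shape} has no leaf in its first $h$ generations with probability $2^{1-2^h}$.
Take the least $h$ with $2^h\ge10\log_2n$.
Then, with probability at least $1-1/n$, every edge of $\tau$ lies on a leaf-to-leaf path with at most $2h+1=O(\log\log n)$ edges.
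This observation goes back to \citet{ESSW}.
In case (a) it lets us take $\Delta=O(\log\log n)$.

In case (b) the mean length in our units is $g=4\mu/3$.
Choose $\eta>0$ with $4g(1+\eta)<\gamma$, then $s<1$ with $s(1+\eta)>1$, and put $\Delta=(1+\eta)g\ln n$.
Each of our fewer than $2n$ paths is longer than $\Delta$ with probability at most $(1-s)^{-2h-1}n^{-s(1+\eta)}$.
So $\PP(\depth>\Delta)$ is at most a negative power of $n$.
Moreover, $L\ge n^\gamma$ implies $L\ge e^{4\Delta}\ell^A$ for large $n$.
\end{proof}

The model with $\mu=0.1$ is a common benchmark, used for example by \citet{ZM}.
There $16\mu/3=8/15$, so $L\ge n^{0.54}$ suffices.

\subsection*{The posterior is not concentrated}

Theorem~\ref{thm:main} would say little if the posterior were close to a point mass.
For $L=o(n)$, a range that both parts of Corollary~\ref{cor:priors} reach when $\mu<3/16$, it is far from one.

\begin{proposition}
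We have $\EE\max_\tau p(\tau)\le e^{-cn/L}$.
\end{proposition}

\begin{proof}
Call an internal edge \emph{silent} if its ends have the same sequence.
The $n-3$ internal edges are silent independently, each with probability $\sigma\ge\int e^{-bL}\pi(b)\,db\ge c/L$.
Let $S$ be the number of silent edges.
In addition to $D$, reveal the tree with these edges contracted and the sequences at its vertices.
This cannot lower the best probability of guessing $\tau$, which from $D$ alone is $\EE\max_\tau p(\tau)$.
By Equation~\ref{eq:gibbs}, all refinements of the revealed tree are now equally likely.
A vertex of deficit $j$ has $(2j+1)!!\ge3^j$ resolutions, so there are at least $3^S$ refinements.
Hence $\EE\max_\tau p(\tau)\le\EE\,3^{-S}=(1-2\sigma/3)^{n-3}$.
\end{proof}

\section*{Discussion}

We have shown that a large phylogenetic posterior can be recovered from independent analyses of polylogarithmically many taxa.
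The merging step needs only the backbone and the subset distributions on topologies, and evaluates no likelihood on the full alignment.
The result does not depend on how those analyses are run.
If each $\tilde p_i$ is replaced by an approximation on the same set of topologies, from Markov chain Monte Carlo or a variational fit, the error grows by at most the sum of the total variation errors.

Two other lines of research are related.
The first concerns dependence between parts of a phylogeny.
\citet{Larget} proposed that separated subtrees are approximately independent in the posterior, and \citet{WM} found systematic failures of the resulting approximation on real data.
Theorem~\ref{thm:main} establishes a form of this independence in which the separation is a polylogarithmic number of edges.
For a fixed topology and a two-state model with short branches of comparable length, \citet{CLR} proved that entries of the expected Hessian of the log-likelihood decay with distance.
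Our statement concerns the posterior itself, with an unknown topology and no lower bound on branch lengths.

The second line concerns coupling.
Exchanging parts of two independent configurations is a classical way to compare Gibbs measures \citep{vdB}, and \citet{FWY} use two independent posterior draws to prove local approximation results for planted matchings.
The ingredient specific to phylogenetics is Lemma~\ref{lem:corridor}.
It supplies places for such an exchange at an inverse polylogarithmic rate, although each hidden state is an entire sequence of length $L$.

The result has several limits.
It is asymptotic, and the exponent $A$ produced by the proof is large, so it does not prescribe subset sizes for practice.
The error is averaged over data from the model, and misspecification is not covered.
We recover the posterior on topologies, with branch lengths integrated out and no unknown substitution parameters shared across the tree.
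Finally, Lemma~\ref{lem:shape} uses the slow growth of neighborhoods in uniform trees.
Our proof therefore does not cover Yule or coalescent priors, and we do not know how large the subsets must be for those.

\end{document}
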